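\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Base}{\textsc{Base}}
\newcommand{\Casc}{\textsc{Cascade}}
\newcommand{\rf}{\mathrm{ref}}

\begin{document}
\title{Switching Regret that Adapts to the Length of Every Trend in Adversarial Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a bandit learner who faces arbitrary losses, fixed in advance, and competes with a strategy that may change its action from one trend to the next. If the trends have lengths $T_1,\dots,T_N$ and their boundaries are announced, restarting a standard $K$-armed algorithm gives regret of order $\sum_i\sqrt{KT_i}$. We show that this bound can be attained, up to logarithmic factors, with no information about the trends and no gap assumption. It holds with high probability, for all ways of dividing time into trends at once. The best previous guarantee for such losses was $O(\sqrt{NKT}\log^4T)$ in expectation. Ours has a smaller power of the logarithm and can be polynomially smaller when the lengths are uneven. The method uses any algorithm with high-probability $\sqrt T$ static regret as a black box. It gives regret $\tilde O(\sum_i\sqrt{mKT_i})$ when $m$ actions are chosen per round, applies to linear and convex bandits, and has an anytime version. The main idea is to let successful tests launch further tests, and to analyze the resulting schedule as a percolation process.
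\end{abstract}

\section{Introduction}

Picture a news site that shows each visitor one of $K$ front pages and sees only how that page performs. For months the same page is the best on average. Then comes an election night, during which the best page changes every few minutes, and afterwards things are calm again. An editor who knew the calendar would experiment heavily on that night and lightly for the rest of the year. Can the site do as well without the calendar, and without a statistical model of its visitors?

In the language of multi-armed bandits, the $T$ rounds are divided into \emph{trends} of lengths $T_1,\dots,T_N$. The learner is compared with a strategy that plays one action per trend, and the difference in loss is the \emph{switching regret}. Nakhe and Reiffenh\"auser \cite{NR} bounded it by $\tilde O(N\sqrt{KT}/\Delta_{sp})$ without knowing $N$. They assume that in each trend the best action is ahead by a gap $\Delta_{sp}$ with a known lower bound. Zhang \cite{Zhang} recently obtained $\tilde O(\sqrt{NKT})$ with no assumption on the losses other than that they are fixed in advance.

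The latter rate is nearly optimal when the trends have equal lengths. In the example, however, it charges the site as if the changes of one night were spread over the whole year. The informed editor pays only $\sum_i\sqrt{KT_i}$. To match this, a learner must raise and lower its exploration locally. It must do so without losing against strategies that never switch, which allow only about $\sqrt{KT}$ regret for all exploration together.

\textbf{Summary of Contribution:} We give an algorithm, \Casc, with the following guarantee for $K$ actions (Theorem~\ref{main}). With probability $1-\delta$, for every division into trends and every choice of one action per trend, the regret is
\begin{equation}\label{eq:intro}
O\Big(\big(\sqrt K\,\bar\lambda^{5/2}+\bar\lambda^{7/2}\big)\sum_{i=1}^N\sqrt{T_i}\Big),\qquad \bar\lambda=\ln\frac{3KT}{\delta}.
\end{equation}
For $K\le T$ and $\delta=1/T$ this gives expected regret $O(\log^{7/2}T\cdot\sum_i\sqrt{KT_i})$. As $\sum_i\sqrt{T_i}\le\sqrt{NT}$, it improves the bound $O(\sqrt{NKT}\log^4T)$ of \cite{Zhang} for all trend lengths. The improvement can be from $T^{2/3}$ to $\tilde O(\sqrt T)$, and the algorithm is optimal up to logarithmic factors for every list of lengths (Section~\ref{sec:tight}).

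\Casc\ is a reduction. A base algorithm with high-probability static regret $\rho\sqrt n$ over $n$ rounds is turned into one with switching regret $\tilde O(\rho\sum_i\sqrt{T_i})$. When $m$ actions are chosen per round, this replaces the bound $\tilde O(Nm\sqrt{KT}/\Delta_{sp})$ of \cite{NR} by $\tilde O(\sum_i\sqrt{mKT_i})$ (Theorem~\ref{topm}). To our knowledge, even the rate $\sqrt{NT}$ with unknown $N$ is new for adversarial top-$m$, constrained linear and convex bandits.

\section{Previous Work}

Exp3.S \cite{Auer} has switching regret $\tilde O(\sqrt{NKT})$ when tuned with $N$, and $\tilde O(N\sqrt{KT})$ otherwise. Marinov and Zimmert \cite{MZ} showed that the first rate cannot hold for all $N$ at once against an adaptive adversary. For an oblivious adversary, Qian and Wei \cite{QW} obtained optimal static and dynamic regret together for piecewise constant deterministic losses with a known number of changes. Zhang \cite{Zhang} then treated arbitrary losses and all $N$. For linear bandits, the rate $\sqrt{NT}$ is known on certain action sets when $N$ is given \cite{LZZZ}, and for unknown $N$ when actions are unconstrained \cite{Rumi}.

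A separate line of work compares the learner with the best mean loss of each round, and adapts to the amount of change in the environment \cite{AGO,WL,AGL,SK}. It includes the black-box reduction of Wei and Luo \cite{WL}, which needs optimistic base algorithms. Suk and Kpotufe \cite{SK} prove a bound of the form $\tilde O(\sum_i\sqrt{KT_i})$ for one particular division of time, in each part of which some action is nearly as good as the round-by-round optimum. For general losses these parts can have constant length, and the bound is then linear. With full information, a sum of square roots for every division follows from strongly adaptive regret. That route is closed under bandit feedback, where strong adaptivity is impossible \cite{DGS}.

The closest work is \cite{Zhang}, and we take three ideas from it. A main learner is trained on its own random subset of rounds. Tests on dyadic intervals try to beat it. The improvement they achieve both triggers and pays for a restart. In \cite{Zhang} a restart doubles one global learning rate, which never decreases. The new elements here are tests that launch other tests, a time scale that moves in both directions, and tests that need no access to the inside of the base algorithm.

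Several other ingredients have earlier sources. Our initial tests follow the random schedule of \cite{AGO,WL,SK}. Restarting after negative regret appears in \cite{BLE}, and our stakes use the quadratic potential of regret matching \cite{HM}. The scale-by-scale merging in Lemma~\ref{perc} is inspired by one-dimensional long-range percolation \cite{NS,MSV}, although we use no theorem from that area.

\section{Problem Setting}

Let $\mathcal A$ be a set of actions. Before play begins, an adversary fixes loss functions $\ell_1,\dots,\ell_T:\mathcal A\to[0,1]$ from some known class. In round $t$ the learner plays $A_t\in\mathcal A$. It receives feedback that includes $\ell_t(A_t)$ and is determined by $A_t$ and the adversary's choice for that round. In the $K$-armed problem, $\mathcal A=[K]$ and the feedback is just $\ell_t(A_t)$.

We fix a family of finite action sequences, called \emph{steady}, which contains the constant sequences and is closed under taking subsequences. Until Section~\ref{sec:topm} the reader may take steady to mean constant. A \emph{comparator} $u$ is a sequence $u_1,\dots,u_T$ together with a partition of $[1,T]$ into intervals, its \emph{trends}, on each of which it is steady. If these have lengths $T_1,\dots,T_N$, we put
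\[
P(u)=\sum_{i=1}^N\sqrt{T_i},\qquad R_T(u)=\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(u_t)\big).
\]
Both loss models of \cite{NR} are special cases. Their adversarial regime with gap is a restricted class of loss sequences. In their dynamic stochastic regime we condition on the realized losses.

Given $\delta\in(0,1)$, let $\lambda=3\ln(3T/\delta)$. Note that $\lambda\ge3$ and $\lambda\ge1+\log_2T$.

\underline{Assumption:} We have an algorithm \Base\ and a number $\rho\ge1$ with the following property. Let $n'\le n\le T$, and fix $n'$ loss functions and a steady sequence of length $n'$. If \Base\ is started with horizon $n$, then its regret against that sequence over these $n'$ rounds exceeds $\rho\sqrt n$ with probability at most $e^{-\lambda}$.

For constant sequences this is an ordinary high-probability static regret bound. The case $n'<n$ then follows from the case $n'=n$ by padding with constant loss functions.

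\section{The Algorithm}

For $K$ actions, \Base\ can be a version of Exp3 with implicit exploration \cite{Neu}. The following is the case $m=1$ of Lemma~\ref{basem}, which is proved in Section~\ref{sec:topm}.

\begin{lemma}\label{base}
In the $K$-armed problem the assumption holds with $\rho=9\sqrt{K(\lambda+\ln(2KT))}$.
\end{lemma}

The parameters of \Casc\ are
\begin{equation}\label{eq:par}
\Lambda=2^8\lambda^2,\qquad q=2^{-18}\lambda^{-4},\qquad
M=\frac{3\rho}{\sqrt q}+\frac1{q\sqrt\lambda}=O\big(\rho\lambda^2+\lambda^{7/2}\big).
\end{equation}

The run is divided into \emph{phases}. Each phase has a nominal length $n$, a power of two, and uses fresh randomness. If the phase lasts $n$ rounds without an alarm, the next nominal length is $2n$. An alarm ends the phase at once, and the next nominal length is $n/2$.

Number the rounds of a phase $1,\dots,n$. A \emph{block} is an interval $[jL+1,(j+1)L]\subseteq[1,n]$, where $j\ge0$ is an integer and $L$ is a power of two. It is \emph{long} if $L\ge M^2$. The \emph{weight} of a family $\mathcal F$ of blocks is $w(\mathcal F)=\sum_{I\in\mathcal F}\sqrt{|I|}$. A phase of nominal length $n$ is preceded by complete phases of lengths $1,2,\dots,n/2$. Hence $n\le T$, and there are at most $\lambda$ block lengths.

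Each round gets an independent label $Z_t$. The label is ``ref'' with probability $1/4$, ``bet'' with probability $1/2$, and $L$ with probability $q$ for each length $L$ of a long block. Otherwise it is ``idle''.

The \emph{proposal} of a copy of \Base\ is the action it will play next. This is a function of its internal randomness and the feedback it has been given, so it changes only when the copy is given feedback. A copy that has used up its horizon keeps its last proposal. The phase runs a \emph{reference} copy with horizon $n$, which is given feedback only in rounds labelled ref. Its proposal in round $t$ is $r_t$.

\begin{algorithm}
\caption{\Casc}
\begin{algorithmic}[1]
\State $n\gets1$
\While{rounds remain}
 \State Start a new reference copy, draw new seeds and edges, set $Y\gets0$
 \For{$t=1,\dots,n$}
  \State Open a probe on each long block that starts at $t$ and is a seed or has an edge from a hit
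  \State Draw the label $Z_t$
  \If{$Z_t=\rf$}
   \State Play $r_t$ and give the feedback to the reference copy
  \ElsIf{$Z_t=|I|$ for an open probe $I$}
   \State Play $b^I_t$ and give the feedback to the copy of $I$
  \ElsIf{$Z_t=\mathrm{bet}$}
   \State Play $b_t^I$ with probability $2x_t^I$ for each open probe $I$, and $r_t$ with the remaining probability
  \Else
   \State Play $r_t$
  \EndIf
  \State Update the scores, close finished probes, and add $\sqrt{|I|}$ to $Y$ for each new hit $I$
  \State \textbf{if} $Y\ge2\sqrt n$ \textbf{then} raise an alarm and leave the loop
 \EndFor
 \State $n\gets n/2$ after an alarm, and $n\gets2n$ otherwise
\EndWhile
\end{algorithmic}
\end{algorithm}

\subsubsection*{Trend Detection}

A \emph{probe} on a long block $I$ of length $L$ tries to beat the reference on $I$. It runs its own copy of \Base, with horizon $\lfloor2qL\rfloor$, in the rounds of $I$ labelled $L$. Write $b_t^I$ for the proposal of this copy and put $h_I=M\sqrt L$. For $t\in I$, the estimated gain, the \emph{score} and the \emph{stake} are
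\[
\hat g^I_t=4\ell_t(r_t)\one\{Z_t=\rf\}-\frac{\ell_t(b^I_t)}q\one\{Z_t=L\},\qquad
S^I_t=\sum_{s\in I,\,s\le t}\hat g^I_s,\qquad
x^I_t=\frac{(S^I_{t-1})^+}{\lambda h_I}.
\]
The probe is closed after round $t$ if $S_t^I\ge h_I/2$, if $S_t^I\le-4h_I$, or if $I$ ends. In the first case $I$ is a \emph{hit}. An open probe has $x_t^I\le1/(2\lambda)$, and at most $\lambda$ probes are open. So the probabilities used in a bet round sum to at most one.

A random directed graph on the long blocks decides which of them are probed. All of the following choices are independent.
\begin{itemize}
\item A block of length $L$ is a \emph{seed} with probability $\min\{1,\Lambda\sqrt{L/n}\}$.
\item For each $j\ge1$, there is an \emph{edge} from a block to the $j$th later block of the same length with probability $\min\{1,\Lambda/j\}$.
\end{itemize}
A block is probed if it is a seed or has an edge from a hit. We write $Y_t$ for the weight of the hits declared in rounds $1,\dots,t$. If $n<M^2$ there are no probes and no alarm, so $n$ never falls below one.

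The analysis uses the Chernoff bound and Freedman's inequality \cite{Freedman} in the following forms.

\begin{lemma}\label{conc}
(i) A sum of independent Bernoulli variables with mean at most $\mu$, where $\mu\ge3\lambda$, exceeds $2\mu$ with probability at most $e^{-\lambda}$.

(ii) Let $X_1,\dots,X_n$ be martingale differences with $|X_t|\le c$, whose conditional variances sum to at most $V$. Then $\max_t\sum_{s\le t}X_s$ exceeds $\sqrt{2V\lambda}+c\lambda$ with probability at most $e^{-\lambda}$.
\end{lemma}

\section{Regret Analysis}

We first study one phase and one fixed comparator $u$. Lemma~\ref{cost} shows that hits pay for the probes they launch. Lemmas~\ref{live}--\ref{perc} show that many hits occur whenever the reference falls far behind $u$. We then sum over the phases.

Condition on the history before the phase, so that its position and nominal length $n$ are fixed. For the analysis, let it run for all $n$ rounds regardless of the alarm. The actual phase is a prefix of this run. If the run passes round $T$, repeat the last loss function and the last action of $u$ as one more trend.

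We define $b_t^I$, $\hat g^I_t$ and $S^I_t$ for every long block $I$ and all $t\in I$, as if its probe were open throughout $I$. These quantities and the sequence $(r_t)$ do not depend on the graph. Martingales refer to the filtration that reveals the graph and the internal randomness of all copies at the start, and reveals $Z_t$ and $A_t$ in round $t$. Proposals, stakes and the set of open probes are then predictable.

Put $\kappa=M/(32\lambda)=48\rho\lambda+2^{13}\lambda^{5/2}$. Substituting \eqref{eq:par} gives
\begin{equation}\label{eq:num1}
M\ge\frac{3\rho+8\sqrt\lambda}{\sqrt q},\qquad
\kappa\ge\max\Big\{4\rho+6\lambda,\ \frac6{\sqrt q},\ 14q\Lambda\lambda M\Big\}.
\end{equation}
Since $M^2\ge1/(q^2\lambda)$, every long block $I$ of length $L$ satisfies
\begin{equation}\label{eq:num2}
qL\ge3\lambda,\qquad h_I\ge\frac1q,\qquad \frac{L}{q\lambda h_I}\le qh_I .
\end{equation}
There are fewer than $2n$ blocks in all.

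\begin{lemma}\label{cost}
With probability at least $1-6ne^{-\lambda}$, for all $t\le n$,
\[
\sum_{s\le t}\big(\ell_s(A_s)-\ell_s(r_s)\big)\le2\kappa\sqrt n-3\kappa Y_t .
\]
\end{lemma}

\begin{proof}
If $n<M^2$, then $A_s=r_s$ and $Y_t=0$. So assume $n\ge M^2$. By Lemma~\ref{conc}(i) and $\sum_{j\le n}1/j\le\lambda$, the following hold except with probability $5ne^{-\lambda}$:
\begin{itemize}
\item each long block of length $L$ has at most $2qL$ rounds labelled $L$;
\item each long block has at most $2\Lambda\lambda$ outgoing edges;
\item for each $L$ there are at most $2\Lambda\sqrt{n/L}$ seeds of length $L$.
\end{itemize}
By the last two items, the probes opened up to round $t$ have weight at most $2\Lambda\lambda(\sqrt n+Y_t)$.

\textit{Step 1: the estimated gain.} Fix a probe $I$ of length $L$ opened by round $t$, and drop the index $I$. Sums in this step run over the rounds $s\le t$ in which it is open, and $S=\sum\hat g_s$. The closing rule and $|\hat g_s|\le1/q\le h$ give $S\ge-5h$. By the first item, $\sum\hat g_s^2\le16L+2L/q\le3L/q$. Telescoping the inequality $((y+z)^+)^2\le(y^+)^2+2y^+z+z^2$ gives
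\[
\sum(q+x_s)\hat g_s\ \ge\ -5qh+\frac{(S^+)^2-3L/q}{2\lambda h}\ \ge\ -7qh+\frac h{8\lambda}\one\{I\text{ is a hit by round }t\},
\]
where the last step uses \eqref{eq:num2}. Let $W_t$ be the sum of the left side over all probes opened by round $t$. By \eqref{eq:num1},
\[
W_t\ge4\kappa Y_t-14q\Lambda\lambda M(\sqrt n+Y_t)\ge3\kappa Y_t-\kappa\sqrt n .
\]

\textit{Step 2: the actual gain.} Put
\[
X_s=\ell_s(A_s)-\ell_s(r_s)+\sum_{I\text{ open in round }s}(q+x^I_s)\hat g^I_s .
\]
The learner follows an open probe $I$ with conditional probability $q+x^I_s$, and follows the reference otherwise. Also $\hat g^I_s$ has conditional mean $\ell_s(r_s)-\ell_s(b_s^I)$. So the $X_s$ are martingale differences.

We have $q+x_s^I\le1/\lambda$. If the label is a length, which has probability at most $\lambda q$, then $|X_s|\le2/(\lambda q)$. Otherwise $|X_s|\le4$. The conditional variance is therefore at most $16+4/(\lambda q)\le5/(\lambda q)$. By Lemma~\ref{conc}(ii) and $n\ge1/q$, except with probability $e^{-\lambda}$, all partial sums of the $X_s$ are at most
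\[
\sqrt{10n/q}+2/q\le6\sqrt{n/q}\le\kappa\sqrt n .
\]
The sum in the lemma equals $\sum_{s\le t}X_s-W_t$, and the claim follows.
\end{proof}

Next let $g_t=\ell_t(r_t)-\ell_t(u_t)$, and let $G(I)=\sum_{t\in I}g_t$ be the regret of the reference on $I$. Call a block $I$ \emph{good} if it lies in one trend of $u$ and
\begin{equation}\label{eq:good}
G(I)\ge M\sqrt{|I|},\qquad G(I')\ge-3M\sqrt{|I|}\quad\text{for every prefix $I'$ of $I$.}
\end{equation}
Good blocks are long, because $G(I)\le|I|$.

\begin{lemma}\label{live}
With probability at least $1-6n^2e^{-\lambda}$, every good block that is probed is a hit.
\end{lemma}

\begin{proof}
Fix any long block $I$ of length $L$ inside a trend. For $s\in I$ write
\[
g_s-\hat g_s^I=\Big(g_s-4\ell_s(r_s)\one\{Z_s=\rf\}+\frac{\ell_s(u_s)}q\one\{Z_s=L\}\Big)+\frac{\ell_s(b_s^I)-\ell_s(u_s)}q\one\{Z_s=L\}.
\]
The first terms are martingale differences, with absolute value and conditional variance at most $2/q$. Except with probability $e^{-\lambda}$, their partial sums are at most $2\sqrt{\lambda L/q}+2\lambda/q\le4\sqrt{\lambda L/q}$.

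For the second terms, condition on the labels. Except with probability $e^{-\lambda}$, at most $2qL$ rounds of $I$ are labelled $L$. On these rounds the copy of $I$ faces fixed losses, and $u$ is steady. Apply the assumption to each prefix of these rounds. Except with probability $Le^{-\lambda}$, the partial sums of the second terms are at most $\rho\sqrt{2qL}/q$.

By \eqref{eq:num1} the two bounds add up to at most $h_I/2$. Hence $S^I_t\ge G(I\cap[1,t])-h_I/2$ for all $t\in I$. If $I$ is good, its score stays above $-4h_I$ and reaches $h_I/2$ by the end of $I$. A union bound over the blocks completes the proof.
\end{proof}

The next lemma is deterministic. It says that large regret of the reference forces many good blocks. It also says that they are clustered, in the sense that the blocks containing them have little more weight than they do.

\begin{lemma}\label{tree}
Let $g_1,\dots,g_n\in[-1,1]$ be arbitrary. Let $[1,n]$ be cut into intervals, called pieces, and let $Q$ be the sum of the square roots of their lengths. There are families $\mathcal B$ and $\mathcal S$ of blocks such that each member of $\mathcal B$ lies in a piece and satisfies \eqref{eq:good}, every block containing a member of $\mathcal B$ is in $\mathcal S$, and
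\[
G([1,n])\le M\big(7Q+\tfrac12w(\mathcal B)\big),\qquad w(\mathcal S)\le34Q+2w(\mathcal B).
\]
\end{lemma}

\begin{proof}
We start from the partition $\{[1,n]\}$ and repeatedly replace a block by its two halves. The family $\mathcal S$ consists of all blocks that are ever halved. Let $\gamma=\sqrt2-1$. Halving $I$ adds $\gamma\sqrt{|I|}$ to the weight of the partition. Let $\Gamma$ be the sum of $G(I)^+$ over the current partition. Halving never decreases $\Gamma$.

First halve all blocks that do not lie in a piece, and call their family $\mathcal S_0$. Each piece is now divided into its maximal blocks, at most two of each length. The partition thus has weight at most $2Q/(1-2^{-1/2})\le7Q$. In particular $\gamma w(\mathcal S_0)\le7Q$.

Now, as long as the partition has a block $I$ with $G(I)\ge M\sqrt{|I|}$, do the following. Note that such a block has $|I|>1$.
\begin{itemize}
\item If $I$ satisfies \eqref{eq:good}, halve it and put it in $\mathcal B$.
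\item Otherwise some proper prefix $I'$ has $G(I')<-3M\sqrt{|I|}$. Halve, from the largest down, all blocks $D\subseteq I$ that meet both $I'$ and $I\setminus I'$, and put them in $\mathcal S_1$.
\end{itemize}
In the second case at most one block of each length is halved, so $w(\mathcal S_1)$ grows by at most $\sqrt{2|I|}/\gamma$. The new blocks that make up $I\setminus I'$ contribute at least $G(I)+3M\sqrt{|I|}$ to $\Gamma$. Since $3\ge2\sqrt2$, the growth of $\Gamma$ is at least $2\gamma M$ times the growth of $w(\mathcal S_1)$.

When the process stops, $\Gamma$ is at most $M$ times the weight of the partition. Therefore
\[
G([1,n])^++2\gamma Mw(\mathcal S_1)\ \le\ \Gamma\ \le\ M\big(7Q+\gamma w(\mathcal B)+\gamma w(\mathcal S_1)\big).
\]
This gives the first inequality, and also $w(\mathcal S_1)\le7Q/\gamma+w(\mathcal B)$. The second follows from $\mathcal S=\mathcal S_0\cup\mathcal B\cup\mathcal S_1$ and $14/\gamma\le34$. Finally, a block is halved only after all larger blocks containing it, so $\mathcal S$ has the required property.
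\end{proof}

We now show that the random graph connects most of any clustered family. Call a member of $\mathcal B$ \emph{reached} if it lies on a directed path that starts at a seed and has all its vertices in $\mathcal B$.

\begin{lemma}\label{perc}
Let $\mathcal B$ be a fixed family of long blocks, and let $\mathcal S$ be a fixed family that includes every block containing a member of $\mathcal B$. With probability at least $1-2ne^{-\lambda}$, the members of $\mathcal B$ that are not reached have weight at most $(w(\mathcal S)+\sqrt n)/4$.
\end{lemma}

\begin{proof}
\textit{Step 1: one path for each length.} Fix a long length $L$. For each block $D$ with $|D|\ge L$, in order of increasing length, we build a directed path $C_D$, possibly empty. Its vertices are members of $\mathcal B$ of length $L$ inside $D$. If $|D|=L$, the path is the single vertex $D$ when $D\in\mathcal B$, and is empty otherwise.

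Let $D$ have left half $D'$ and right half $D''$. Let $k_0$ be the number of vertices of the shorter of $C_{D'}$ and $C_{D''}$. Let $k\in\{0,\dots,k_0\}$ be largest such that no edge goes from the last $k$ vertices of $C_{D'}$ to the first $k$ vertices of $C_{D''}$.
\begin{itemize}
\item If $k=k_0$, discard a shorter path and let $C_D$ be the other one.
\item If $k<k_0$, some edge goes from one of the last $k+1$ vertices of $C_{D'}$ to one of the first $k+1$ vertices of $C_{D''}$. Join the paths along it and discard the vertices it skips.
\end{itemize}
In both cases the discarded weight $X_{L,D}$ is at most $2k\sqrt L$. It is zero unless $D\in\mathcal S$.

\textit{Step 2: the discarded weight.} No earlier step has examined edges between length-$L$ blocks of $D'$ and of $D''$. Each is present with probability at least $\min\{1,\Lambda L/|D|\}$. Conditionally on all earlier steps, for every $z>0$,
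\[
\Pr(k\ge z)\le\exp(-\Lambda Lz^2/|D|).
\]
Thus $\xi_{L,D}=X_{L,D}\sqrt\Lambda/(2\sqrt{|D|})$ satisfies $\Pr(\xi_{L,D}\ge z)\le e^{-z^2}$, and so
\[
\E e^{\xi_{L,D}}\le1+\int_0^\infty e^{z-z^2}dz\le1+e^{1/4}\sqrt\pi\le e^2 .
\]
Put $\theta_D=\sqrt{|D|/n}\le1$. By Jensen's inequality, $\E e^{\theta_D\xi_{L,D}}\le e^{2\theta_D}$, still conditionally. Multiply these bounds over all pairs $(L,D)$ with $D\in\mathcal S$ and $|D|>L$, and apply Markov's inequality. Except with probability $e^{-\lambda}$, we get $\sum\theta_D\xi_{L,D}\le2\sum\theta_D+\lambda$. As there are at most $\lambda$ lengths, this implies
\[
\sum_{L,D}X_{L,D}\le\frac2{\sqrt\Lambda}\big(2\lambda w(\mathcal S)+\lambda\sqrt n\big)=\frac{w(\mathcal S)}4+\frac{\sqrt n}8 .
\]

\textit{Step 3: the seeds.} The seeds are independent of the paths. For each $L$, count the vertices of $C_{[1,n]}$ before its first seed, or all its vertices if it has no seed. This count exceeds $\lambda\sqrt{n/L}/\Lambda$ with probability at most $e^{-\lambda}$. If that happens for no $L$, the counted vertices have total weight at most $\lambda^2\sqrt n/\Lambda\le\sqrt n/8$. All other vertices of the final paths are reached.
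\end{proof}

For $t\le n$, let $P_t=\sum_J\sqrt{|J\cap[1,t]|}$, where $J$ runs over the trends of $u$ and $[1,t]$ denotes the first $t$ rounds of the phase.

\begin{lemma}\label{phase}
Let $\tau\le n$ be the actual length of the phase, and let $R$ be the regret against $u$ incurred in it. With probability at least $1-16n^2e^{-\lambda}$, both of the following hold.
\begin{enumerate}
\item[(a)] If the actual phase lies in one trend, then $R\le3\kappa\sqrt n$. If moreover it ends with an alarm, then $R\le-3\kappa\sqrt n$.
\item[(b)] In every case, $R\le25M(P_\tau+\sqrt n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $t$ in the trend that contains the first round of the phase, write
\[
G([1,t])=4\sum_{s\le t}g_s\one\{Z_s=\rf\}+\sum_{s\le t}g_s\big(1-4\cdot\one\{Z_s=\rf\}\big).
\]
Bound the first sum by the assumption, conditionally on the labels. Bound the second by Lemma~\ref{conc}(ii) with $c=3$ and $V=3n$. Except with probability $2ne^{-\lambda}$, for all such $t$,
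\[
G([1,t])\le(4\rho+6\lambda)\sqrt n\le\kappa\sqrt n .
\]
Adding Lemma~\ref{cost} gives $R\le3\kappa(\sqrt n-Y_\tau)$. At an alarm $Y_\tau\ge2\sqrt n$, so (a) follows.

(b) Fix $t\le n$ and replace $g_s$ by $0$ for $s>t$. Apply Lemma~\ref{tree}. As pieces take the nonempty intersections of the trends with $[1,t]$, and the interval $[t+1,n]$ if $t<n$. Then $\sqrt n\le Q\le P_t+\sqrt n$, and the members of $\mathcal B$ are good blocks inside $[1,t]$.

With choices made by a fixed rule, $\mathcal B$ and $\mathcal S$ are determined by $t$, the losses, $u$ and the sequence $(r_s)$. They are therefore independent of the graph. This step relies on the adversary being oblivious. We apply Lemma~\ref{perc} conditionally on $(r_s)$, and take a union bound over $t$, at a cost of $2n^2e^{-\lambda}$.

On the event of Lemma~\ref{live}, induction along a path shows that every reached block is probed and is a hit by round $t$. Hence
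\[
w(\mathcal B)\le Y_t+\tfrac14\big(w(\mathcal S)+\sqrt n\big)\le Y_t+9Q+\tfrac12w(\mathcal B).
\]
So $\frac12w(\mathcal B)\le Y_t+9Q$, and Lemma~\ref{tree} gives
\[
G([1,t])\le M(16P_t+16\sqrt n+Y_t)\qquad\text{for all }t\le n.
\]
Now take $t=\tau$. We have $Y_{\tau-1}<2\sqrt n$, and one round produces at most one hit of each length. Thus $Y_\tau\le2\sqrt n+\sqrt n/(1-2^{-1/2})\le6\sqrt n$. Lemma~\ref{cost} adds at most $2\kappa\sqrt n\le M\sqrt n$, which proves (b).

The failure probabilities sum to at most $(6n+6n^2+2n+2n^2)e^{-\lambda}\le16n^2e^{-\lambda}$.
\end{proof}

\begin{theorem}\label{main}
For every loss sequence fixed in advance, with probability at least $1-\delta$, \Casc\ satisfies
\[
R_T(u)\le500M\sum_{i=1}^N\sqrt{T_i}=O\Big(\big(\rho\lambda^2+\lambda^{7/2}\big)\sum_{i=1}^N\sqrt{T_i}\Big)
\]
simultaneously for all comparators $u$, where $T_1,\dots,T_N$ are the trend lengths of $u$. In the $K$-armed problem, Lemma~\ref{base} turns this into \eqref{eq:intro}.
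\end{theorem}

\begin{proof}
First fix one comparator $u$ and write $P=P(u)$. There are at most $T$ phases, each with $n\le T$. So Lemma~\ref{phase} holds in all of them except with probability $16T^3e^{-\lambda}\le\delta$. We work on this event.

Let $n_k$ be the nominal length of phase $k$, and put $d_k=\sqrt{n_{k+1}}-\sqrt{n_k}$. For the last phase we set $n_{k+1}=n_k/2$ by convention. Thus $d_k=(\sqrt2-1)\sqrt{n_k}$ at a doubling, and $d_k=-(1-2^{-1/2})\sqrt{n_k}$ at a halving. Since $n_1=1$, we have $\sum_kd_k\ge-1$. Call a phase \emph{quiet} if it lies in one trend and is not the last phase. We split the regret into two components.

\textit{Quiet phases.} By Lemma~\ref{phase}(a), a quiet phase has regret at most $8\kappa d_k$, because $8(\sqrt2-1)\ge3\ge8(1-2^{-1/2})$.

The quiet phases in trend $i$ are consecutive, so their $d_k$ telescope to $\sqrt{n'}-\sqrt n$. Here $n$ is the nominal length of the first of them, and $n'$ is that of the phase following them. If $n'>n$, one of them doubled the nominal length from $n'/2$ to $n'$. That phase lasted $n'/2$ rounds, so $n'\le2T_i$. It follows that
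\begin{equation}\label{eq:quiet}
\sum_{k\text{ quiet}}d_k\le\sqrt2P .
\end{equation}
The quiet phases therefore contribute at most $8\sqrt2\kappa P\le MP$.

\textit{Other phases.} Let $P^{(k)}$ be the value of $P_\tau$ in phase $k$. We claim that
\[
\sqrt{n_k}\le3P^{(k)}-4d_k .
\]
At a halving this holds because $4(1-2^{-1/2})\ge1$. At a doubling the phase lasted $n_k$ rounds, so $\sqrt{n_k}\le P^{(k)}$, and $1+4(\sqrt2-1)\le3$. By Lemma~\ref{phase}(b), the regret in phase $k$ is thus at most $100M(P^{(k)}-d_k)$.

If a phase is not quiet, it contains the first or the last round of every trend that it meets. Each trend therefore meets at most two such phases, and their $P^{(k)}$ sum to at most $2P$. By \eqref{eq:quiet} and $\sum_kd_k\ge-1$, their values of $-d_k$ sum to at most $\sqrt2P+1$. As $P\ge1$, these phases contribute at most $100(3+\sqrt2)MP$.

Together the two components give $R_T(u)\le450MP(u)$.

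\textit{All comparators at once.} Let $F(u)=\sum_t\ell_t(u_t)+500MP(u)$, and choose $u^*$ with $F(u^*)\le\inf_uF(u)+1$. This choice depends only on the losses, so the bound just proved applies to $u^*$. With probability at least $1-\delta$,
\[
\sum_t\ell_t(A_t)\le F(u^*)-50MP(u^*)\le\inf_uF(u),
\]
which is the statement of the theorem.
\end{proof}

\subsubsection*{Extension to Anytime Version}

Suppose that $T$ is unknown and that \Base\ is available for every horizon and confidence level. For $j=0,1,\dots$, run \Casc\ afresh in the period $[2^j,2^{j+1}-1]$, with horizon $2^j$ and confidence parameter $\delta4^{-j-1}$. Let $M_T$ be the largest value of $M$ used up to round $T$. All values of $\lambda$ used by then are $O(\ln(3T/\delta))$.

\begin{theorem}\label{anytime}
With probability at least $1-\delta$, the anytime version satisfies $R_T(u)\le2250\,M_T\,P(u)$ for all $T$ and all comparators $u$.
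\end{theorem}

\begin{proof}
The proof of Theorem~\ref{main} remains valid if play stops at a fixed round before the horizon used to set the parameters. Apply it to each of the $2^j$ prefixes of each period $j$. The total failure probability is at most $\sum_j2^j\delta4^{-j-1}\le\delta$.

Cut the trends of $u$ at the period boundaries. Period $j$ creates at most one additional trend, which begins at its first round and has length at most $2^j$. So $P(u)$ grows by at most $\sum_{2^j\le T}2^{j/2}\le3.5\sqrt T\le3.5P(u)$. Summing over the periods gives the claim.
\end{proof}

\section{Extension to Top-$m$ Actions}\label{sec:topm}

Now the adversary fixes vectors $c_t\in[0,1]^K$. The learner picks a set of $m$ coordinates, observes their losses, and pays their sum. We identify sets with indicator vectors and put $\ell_t(a)=\langle a,c_t\rangle/m$. The number of \emph{swaps} of a sequence of sets $(v_t)$ is $\sum_t|v_{t+1}\setminus v_t|$. We call a sequence steady if it has at most $m$ swaps. By the triangle inequality, this family is closed under subsequences.

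For \Base\ we combine known tools: mirror descent for semi-bandits \cite{ABL}, a floor on the weights \cite{HW}, and implicit exploration \cite{Neu}. Given the horizon $n$, put
\[
\beta=\lambda+\ln(2KT),\qquad\eta=\sqrt{\frac{m\beta}{Kn}},\qquad
\mathcal X=\Big\{p\in\big[\tfrac m{Kn},1\big]^K:\sum_jp_j=m\Big\}.
\]
Start from $p_1=(m/K,\dots,m/K)$. In round $t$ draw an $m$-set $A_t$ with marginals $p_t$, and set
\[
\tilde c_{t,j}=\frac{c_{t,j}\one\{j\in A_t\}}{p_{t,j}+\eta},\qquad
p_{t+1}=\arg\min_{p\in\mathcal X}\Big\{\eta\langle p,\tilde c_t\rangle+\sum_jp_j\ln\frac{p_j}{p_{t,j}}\Big\}.
\]

\begin{lemma}\label{basem}
This algorithm satisfies the assumption with $\rho=9\sqrt{K\beta/m}$.
\end{lemma}

\begin{proof}
Fix a steady sequence $(v_t)$ of length $n'\le n$. We must bound $\sum_t\langle A_t-v_t,c_t\rangle$ by $9\sqrt{mKn\beta}$. If $K\beta>mn$, the trivial bound $mn$ suffices. So assume $K\beta\le mn$.

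The usual one-step inequality of entropic mirror descent, which follows from the Pythagorean inequality and $e^{-z}\le1-z+z^2/2$ for $z\ge0$, says that for $y\in\mathcal X$,
\[
\langle p_t-y,\tilde c_t\rangle\le\frac1\eta\langle y,\ln p_{t+1}-\ln p_t\rangle+\frac\eta2\sum_jp_{t,j}\tilde c_{t,j}^2 .
\]
Take $y=(1-1/n)v_t+p_1/n$ and sum over $t$. The terms $\langle p_1,\ln p_{t+1}-\ln p_t\rangle$ telescope to minus a relative entropy, which is at most zero. The terms $\langle v_t,\ln p_{t+1}-\ln p_t\rangle$ telescope along each maximal stay of a coordinate in $v_t$. There are at most $2m$ stays, and each contributes at most $\ln(Kn/m)\le\beta$. We also have $p_{t,j}\tilde c_{t,j}\le1$, $m/(Kn)\le\eta$, and $\langle A_t,c_t\rangle=\langle p_t,\tilde c_t\rangle+\eta\sum_j\tilde c_{t,j}$. Hence
\begin{equation}\label{eq:omd}
\sum_t\langle A_t-v_t,c_t\rangle\le\frac{2m\beta}\eta+\frac{5\eta}2\sum_{t,j}\tilde c_{t,j}+\sum_t\langle v_t,\tilde c_t-c_t\rangle .
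\end{equation}

Since $\eta\tilde c_{t,j}\in[0,1]$ and $e^z\le1+z+z^2$ on $[0,1]$, conditionally on the past,
\[
\E e^{\eta\tilde c_{t,j}}\le1+\eta c_{t,j}\frac{p_{t,j}(p_{t,j}+2\eta)}{(p_{t,j}+\eta)^2}\le e^{\eta c_{t,j}} .
\]
By Markov's inequality, for fixed $j$ and a fixed set $E$ of rounds, $\sum_{t\in E}(\tilde c_{t,j}-c_{t,j})\le\beta/\eta$ except with probability $e^{-\beta}$. For each $j$, apply this to the set of all rounds and to $\{t:j\in v_t\}$. The total failure probability is at most $2Ke^{-\beta}\le e^{-\lambda}$. At most $2m$ coordinates ever belong to $v_t$. So \eqref{eq:omd} is at most
\[
\frac{4m\beta}\eta+\frac52\eta Kn+\frac52K\beta\le9\sqrt{mKn\beta}. \qedhere
\]
\end{proof}

\begin{theorem}\label{topm}
Let $\bar\lambda=\ln(3KT/\delta)$. With probability at least $1-\delta$, \Casc\ with the above base algorithm satisfies
\[
\sum_{t=1}^T\langle A_t-u_t,c_t\rangle=O\Big(\big(\sqrt{mK}\,\bar\lambda^{5/2}+m\bar\lambda^{7/2}\big)\sum_{i=1}^N\sqrt{T_i}\Big)
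\]
for all comparators $u$. On the same event, for every $D$, its regret against every sequence of $m$-sets with $D$ swaps is $O(\bar\lambda^{7/2}\sqrt{(m+D)KT})$.
\end{theorem}

\begin{proof}
The first claim is Theorem~\ref{main} with Lemma~\ref{basem}, multiplied by $m$. For the second, cut the sequence from left to right into maximal steady intervals. Each interval except the last has more than $m$ swaps once the transition following it is included. So $N\le1+D/m$. Now use $\sum_i\sqrt{T_i}\le\sqrt{NT}$ and $m\le K$.
\end{proof}

Other problems need only a different base algorithm, with steady meaning constant. For adversarial linear bandits in dimension $d$ with bounded losses, static regret $d\sqrt n\,\mathrm{polylog}(n,d,1/\delta)$ is attainable with probability $1-\delta$ \cite{ZL}. For convex losses with values in $[0,1]$ on a convex body in $\mathbb R^d$, the same holds with $d^{3.5}$ in place of $d$ \cite[Theorem~1]{FHLM}. Theorem~\ref{main} gives switching regret $\tilde O(d\sum_i\sqrt{T_i})$ and $\tilde O(d^{3.5}\sum_i\sqrt{T_i})$ respectively. Theorem~\ref{anytime} makes all bounds of this section anytime.

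\section{Tightness and Comparison}\label{sec:tight}

For $K$ actions, the dependence on the trend lengths cannot be improved beyond logarithmic factors.

\begin{theorem}
Let $K\ge2$, fix trend lengths $T_1,\dots,T_N$, and put $V=\sum_i\min\{T_i,\sqrt{KT_i}\}$. Against the best action of each trend, \Casc\ has regret $O(\bar\lambda^{7/2}V)$ with probability at least $1-\delta$. Every algorithm, even one that knows the lengths, has expected regret at least $V/20$ on some loss sequence.
\end{theorem}

\begin{proof}
Call trend $i$ short if $T_i<K$. If all trends are short, then $V=T$ and the upper bound is trivial. Otherwise merge each maximal run of short trends into an adjacent trend, and use that trend's action. This raises the comparator's loss by at most the total length of the short trends. For $T_i\ge K$ and $x\ge0$ we have $\sqrt{K(T_i+x)}\le\sqrt{KT_i}+x$. So the new comparator $u$ has $\sqrt K\,P(u)\le V$, and \eqref{eq:intro} applies.

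The lower bound is the standard concatenation argument. By \cite[Theorem~5.1]{Auer}, for each $n$ there is a distribution over loss sequences of length $n$ on which every algorithm has expected static regret at least $\frac1{20}\min\{n,\sqrt{Kn}\}$. Draw such a sequence independently for each trend and add the bounds.
\end{proof}

The following instance separates \eqref{eq:intro} from the earlier guarantees. Take $K=2$, with about $T^{1/3}$ trends of length about $T^{1/3}$, followed by one long trend. Within a trend, the better action has losses $0,0,1$ repeated, and the other has $1,1,0$ repeated. The two actions exchange roles at each boundary. This is an instance of the adversarial regime with gap of \cite{NR}, with $\Delta_{sp}=1/3$.
\begin{itemize}
\item The bound of \cite{NR} is $\tilde O(T^{5/6})$.
\item The bound of \cite{Zhang} is $\tilde O(T^{2/3})$. Applying it to a coarser comparator does not help, since a sequence with at most $N/4$ switches already loses $\Omega(T^{2/3})$ against the trends.
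\item The bound of \cite{SK} is linear, since both actions fall behind the round-by-round optimum at a constant rate.
\item Theorem~\ref{main} gives $\tilde O(\sqrt T)$.
\end{itemize}

Our claims are asymptotic. The constants in \eqref{eq:par} are large, and we report no simulations. When $N$ is bounded, untuned Exp3.S has fewer logarithmic factors than \eqref{eq:intro}, and so does the bound of \cite{NR} if the gap is constant.

\section{Conclusion}

Against an oblivious adversary, a bandit learner that knows nothing about the trends can match, up to logarithmic factors, the regret bound of one that is restarted at every trend boundary. This holds for all divisions into trends at once, and for every problem with observed losses that has a high-probability $\sqrt T$ static regret bound. It remains open how many logarithmic factors are necessary, and whether the reduction can start from a base algorithm whose guarantee holds only in expectation.

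\end{document}
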